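# GENERALIZED QUANTILE PROCESSES BASED ON PERIMETER: EXACT REMAINDERS AND A DRIFT IN DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

> Let $U_n(t)$ be the least perimeter (surface area) of a convex body containing a fraction $t$ of a sample in $\mathbb R^d$. Assume that the density is smooth and positive, and that the population minimizer is unique, smooth, positively curved and nondegenerate. On compact intervals of $t$ we find the exact almost sure asymptotics of the difference between the generalized quantile process and its linear approximation. Its order is $n^{-1/6}\log n$ for $d=2$ and $n^{(d-3)/(2d+2)}$ for $d\ge3$. In dimension three the process therefore converges, but its limit differs from that of the Einmahl–Mason theorem by a nonzero drift. The standard normal law is an example.

## 1. Introduction and main results.

Einmahl and Mason (1992) attach a quantile function to a class of sets and a measure of their size. Their central limit theorem says that the resulting quantile process is governed by the empirical process at the sets that are optimal for the population. Its main hypothesis, their $(C_3)$, is that the whole class is Donsker. They propose the perimeter as one measure of size, and their last example notes that for convex sets $(C_3)$ is lost beyond the plane. This leaves open whether the conclusion is lost too, and how accurate it is when it holds. We answer both questions for the perimeter, under regularity conditions on the optimal sets.

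Let $X_1,X_2,\dots$ be independent vectors in $\mathbb R^d$, $d\ge2$, whose common law $P$ has a positive $C^\infty$ density $f$. Write $P_n$ for the empirical measure, $\alpha_n=n^{1/2}(P_n-P)$, and
$$m=d-1,\qquad p=\frac{d-1}{d+1}.$$
Let $\mathbb A$ be the class of convex bodies and $\lambda(K)$ the surface area of $K$. For $0<t<1$ put
$$U(t)=\inf\{\lambda(K):K\in\mathbb A,\ P(K)\ge t\},\qquad U_n(t)=\inf\{\lambda(K):K\in\mathbb A,\ P_n(K)\ge t\}.$$
Our first condition at a level $t$ is:

**(R₁)** Exactly one body $K_t$ attains $U(t)$. Its boundary $\Sigma_t$ is $C^\infty$, with positive principal curvatures.

Let $\sigma$, $\nu$ and $S$ be the surface measure, outer normal and second fundamental form of $\Sigma_t$, and let $H=\operatorname{tr}S$. Under (R₁) we have $P(K_t)=t$, and Lagrange's rule gives a number $g=g(t)>0$ such that
$$f=gH\quad\text{on }\Sigma_t.\tag{1.1}$$
The second condition is that the minimum is nondegenerate:

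**(R₂)** For every nonzero $s\in W^{1,2}(\Sigma_t)$ with $\int Hs\,d\sigma=0$,
$$Q(s):=\int_{\Sigma_t}\big\{g|\nabla s|^2-(g\operatorname{tr}S^2+\partial_\nu f)s^2\big\}\,d\sigma>0 .$$

Section 2 verifies these conditions for spherical densities with negative radial derivative, for their small perturbations, and for all uniformly log-concave densities in the plane. It also shows that $g=1/U'$, so the generalized quantile process is
$$\beta_n(t)=g(t)n^{1/2}\big(U_n(t)-U(t)\big).$$

The constant in our theorem comes from a problem in flat space. For a Poisson process $\Pi$ with mean measure $\mu$ on a product $D\times\mathbb R$, and a function $\phi$ on $D$, write
$$\Pi[\phi]=\int\big(1\{z\le\phi(x)\}-1\{z\le0\}\big)\,(\Pi-\mu)(dx,dz).$$
For a positive definite $m\times m$ matrix $M$, let $\mathcal S_L(M)$ consist of all $\phi\in C_c^\infty((0,L)^m)$ with $D^2\phi\le M$. With $\Pi$ of unit intensity on $\mathbb R^m\times\mathbb R$, set
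$$\mathcal E(\phi)=\frac12\int|\nabla\phi|^2,\qquad G_L(M)=\sup_{\phi\in\mathcal S_L(M)}\big\{\Pi[\phi]-\mathcal E(\phi)\big\}.$$
Put $v(L)=L^m$ if $m\ge2$ and $v(L)=3L\log L$ if $m=1$. Proposition 3.1 shows that $G_L(M)/v(L)$ converges in probability to a constant $\gamma(M)\in(0,\infty)$, which is continuous in $M$ and invariant under rotations. Define
$$\Delta(t)=\int_{\Sigma_t}(fH)^p\,\gamma(S/H)\,d\sigma>0,\qquad
r_n=\begin{cases}n^{-1/6}\log n,&d=2,\\ n^{(d-3)/(2d+2)},&d\ge3.\end{cases}$$

**THEOREM 1.1.** *Let $0<a\le b<1$, and assume* (R₁) *and* (R₂) *for all $t\in[a,b]$. Then*
$$\sup_{a\le t\le b}\left|\frac{\beta_n(t)+\alpha_n(K_t)}{r_n}+\Delta(t)\right|\to0\quad a.s.\tag{1.2}$$
*For all $\eta,k>0$, the supremum exceeds $\eta$ with probability $O(n^{-k})$.*

Let $B$ be the centered Gaussian process with covariance $P(K_t\cap K_{t'})-tt'$. The limit in Theorem 1.1 of Einmahl and Mason is $-B$.

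**COROLLARY 1.1.** *Under the assumptions of Theorem 1.1 the following hold, with weak convergence in $\ell^\infty[a,b]$.*

(i) *If $d=2$, then $\beta_n\Rightarrow-B$, and for each $t\in[a,b]$,*
$$\sup_x\big|\mathbb P(\beta_n(t)\le x)-\mathbb P(-B(t)\le x)\big|\sim\frac{\Delta(t)}{\sqrt{2\pi t(1-t)}}\,\frac{\log n}{n^{1/6}} .$$

(ii) *If $d=3$, then $\beta_n\Rightarrow-B-\Delta$.*

(iii) *If $d\ge4$, then $\beta_n/r_n\to-\Delta$ uniformly, almost surely. In particular $\beta_n\to-\infty$.*

In dimension three the drift can be removed without knowing $\gamma$.

**COROLLARY 1.2.** *Assume in addition that $d=3$. For even $n$, let $\bar U_n$ be the average of the empirical quantile functions of the two halves of the sample. Then*
$$g\,n^{1/2}\left(\frac{\sqrt2\,U_n-\bar U_n}{\sqrt2-1}-U\right)\Rightarrow-B .$$

**REMARK 1.1.** For the standard normal law in $\mathbb R^3$, all the conditions of Einmahl and Mason except $(C_3)$ hold (Example 1). The class $\mathbb A$ is Glivenko–Cantelli, the optimal sets form a Donsker class, and $\beta_n$ converges to a continuous Gaussian process. Their conclusion is nevertheless false. So these three properties together cannot replace $(C_3)$.

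*Discussion.* Convex subsets of a square form a Donsker class [Bolthausen (1978)], while for $d\ge3$ the empirical process over convex sets is unbounded [Dudley (1982)]. The power $n^p$ is familiar from their discrepancy; see Stute (1977). When $\lambda$ is volume, Polonik (1997) gives Bahadur–Kiefer upper bounds under entropy conditions, and Berthet and Einmahl (2022) prove cube root limit theorems for the minimizing sets. These results do not identify the limit of a quantile process at the dimension where the Donsker property fails.

The closest work concerns interfaces in a random field. Otto, Palmieri and Wagner (2025), following Leighton and Shor (1989) and Ding and Wirth (2023), find the asymptotic energy of a curve in a Brownian potential. Our planar result uses their theorem, and our planar $\gamma$ is one third of their constant. Cheng, Otto and Palmieri (2026) treat a planar isoperimetric problem with white noise. Dembin, Elboim and Peled (2025) study higher dimensional Gaussian lattice models without a convexity constraint.

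Among the tools, Lemma 3.1 adapts the coarse graining of Fisher, Fröhlich and Spencer (1984). Proposition 2.1 is in the manner of Fuglede (1989). Superadditivity and cutoff functions are used as in stochastic homogenization [Dal Maso and Modica (1986)]. We do not evaluate $\gamma$, and we do not treat nonunique minimizers or levels tending to 0 or 1.

## 2. Examples.

We begin with two propositions that also serve in Section 3. Constants $c,C>0$ may change from line to line. Norms on $\Sigma_t$ are taken with respect to $\sigma$, and $\|\cdot\|_{1,q}$ is the norm of $W^{1,q}$.

For a small function $s$ on $\Sigma_t$, let $K(s)$ be the set bounded by $\{y+s(y)\nu(y):y\in\Sigma_t\}$. If convex bodies converge to $K_t$, so do their normals. Such bodies are therefore eventually of the form $K(s)$, with $\|s\|_{1,\infty}\to0$.

**PROPOSITION 2.1.** *Assume* (R₁) *and* (R₂) *at $t$, and let $\|s\|_{1,\infty}$ be small enough. Then*
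$$\lambda(K(s))-\lambda(K_t)=\int Hs\,d\sigma+O(\|s\|_{1,2}^2),\tag{2.1}$$
$$t-P(K(s))+g\{\lambda(K(s))-\lambda(K_t)\}=\tfrac12Q(s)+O(\|s\|_{1,\infty}\|s\|_{1,2}^2),\tag{2.2}$$
$$t-P(K(s))\ge c\|s\|_{1,2}^2\quad\text{if }\lambda(K(s))\le\lambda(K_t).\tag{2.3}$$
*For smooth $s$, with $\nabla^2$ the covariant Hessian,*
$$\nabla^2s<S-C\|s\|_{1,\infty}I\ \Longrightarrow\ K(s)\text{ is convex}\ \Longrightarrow\ \nabla^2s\le S+C\|s\|_{1,\infty}I.\tag{2.4}$$

PROOF. We have
$$\lambda(K(s))=\int\det(I+sS)\big(1+|(I+sS)^{-1}\nabla s|^2\big)^{1/2}d\sigma,$$
$$P(K(s))-t=\int\!\int_0^{s(y)}f(y+z\nu)\det(I+zS)\,dz\,d\sigma .$$
Taylor's formula and (1.1) give (2.1) and (2.2).

By (R₂) and Rellich's theorem, $Q$ is coercive on $\{\int Hs\,d\sigma=0\}$. Hence
$$Q(s)\ge c\|s\|_{1,2}^2-C\Big(\int Hs\,d\sigma\Big)^2\quad\text{for all }s.\tag{2.5}$$
If $e=\lambda(K_t)-\lambda(K(s))\ge0$, it follows that $t-P(K(s))\ge c\|s\|_{1,2}^2+ge-Ce^2$. Since $e$ is small, this proves (2.3).

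In the coordinates $(y,z)\mapsto y+z\nu(y)$, the boundary of $K(s)$ is the zero set of $z-s(y)$. On the tangent vector $(\xi,ds(\xi))$, the Euclidean Hessian of this function is $S(\xi,\xi)-\nabla^2s(\xi,\xi)+O(\|s\|_{1,\infty}|\xi|^2)$. This gives (2.4). □

Convex bodies with probability bounded below contain a ball of fixed radius with bounded center. If their surface areas are also bounded, they lie in a common bounded set, so Blaschke's selection theorem applies to them.

**PROPOSITION 2.2.** *The set of pairs $(f,t)$ satisfying* (R₁) *and* (R₂) *is open, when densities carry the topology of $C^\infty_{\rm loc}$. For fixed $f$, the boundary $\Sigma_t$ depends smoothly on $t$ as a $C^4$ normal graph, $U$ is smooth, and $U'=1/g$. The constants in Proposition 2.1 are locally uniform.*

PROOF. Near a given pair, consider the equations
$$gH=f\ \text{ on }\partial K(s),\qquad P(K(s))=t$$
for $(s,g)\in C^{4,1/2}\times\mathbb R$. Their linearization is
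$$(s,\dot g)\mapsto\Big(\mathcal Ls+\dot gH,\ g\int Hs\,d\sigma\Big),$$
where $\mathcal L$ is the self-adjoint elliptic operator with quadratic form $Q$. This map is Fredholm of index zero, and it is injective by (R₂). The implicit function theorem gives solutions that are continuous in $(f,t)$ and smooth in $t$. They are positively curved, and $C^\infty$ by elliptic regularity.

Inequality (2.5) survives small changes in its coefficients. So (2.1)–(2.4) hold around each solution, with uniform constants. By Blaschke's theorem, Scheffé's lemma and uniqueness at the original pair, every minimizer for a nearby pair is close to the corresponding solution. By (2.3) it equals that solution. Finally, if $\dot s$ is the normal velocity of $\Sigma_t$, then $1=\int f\dot s\,d\sigma=g\int H\dot s\,d\sigma=gU'$. □

**EXAMPLE 1** (Spherical laws). Let $f(x)=f_0(|x|)$ with $f_0'<0$ on $(0,\infty)$. Let $K_t$ be the centered ball of probability $t$, and $R=R(t)$ its radius. Any other body with no larger surface area has no larger volume, and hence has smaller probability. This proves (R₁). Also
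$$Q(s)=g\int\big(|\nabla s|^2-mR^{-2}s^2\big)d\sigma-f_0'(R)\int s^2d\sigma,$$
so (R₂) follows from Poincaré's inequality on the sphere. The process $B$ is a standard Brownian bridge.

We check the remaining conditions of Einmahl and Mason. Convergence in measure to a convex body implies Hausdorff convergence, which gives $(C_1)$. Rational polytopes give $(C_2)$. Conditions $(C_4)$–$(C_7)$ are immediate from $f>0$ and the form of $K_t$. Condition $(C_8)$ is trivial for levels near 0 or 1, and elsewhere follows from Blaschke's theorem and uniqueness.

**EXAMPLE 1(a)** (Standard normal law in $\mathbb R^3$). Here $R^2$ is the $t$-quantile of $\chi_3^2$. On every $[a,b]\subset(0,1)$,
$$\frac{Re^{-R^2/2}}{2(2\pi)^{3/2}}\,n^{1/2}\big(U_n(t)-4\pi R^2\big)\ \Rightarrow\ -B(t)-2^{3/2}(2\pi)^{1/4}\gamma(I/2)\,R^{3/2}e^{-R^2/4}.$$

**EXAMPLE 2** (Nearly spherical laws). Fix $[a,b]$. By Proposition 2.2 and compactness, Theorem 1.1 applies to all densities close enough to one in Example 1. This includes the normal laws with covariance matrix close enough to $I$.

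**EXAMPLE 3** (Log-concave laws in the plane). Let $d=2$ and $f=e^{-\Psi}$, with $\Psi$ smooth and $D^2\Psi\ge c_0I$, $c_0>0$. Every nondegenerate bivariate normal law is of this form. We show that (R₁) and (R₂) hold at every $t$.

Let $K$ be a minimizer and let $\lambda(K')\le\lambda(K)$. Planar perimeter is Minkowski additive, so $P((K+K')/2)\le t$. Relative entropy with respect to $P$ is $c_0$-convex along Wasserstein geodesics [McCann (1997); Villani (2003), Chapter 5]. The midpoint of the geodesic joining $P(\cdot\mid K)$ and $P(\cdot\mid K')$ is carried by $(K+K')/2$, so its entropy is at least $-\log t$. Therefore
$$\log t-\log P(K')\ge\frac{c_0}4\,W_2^2\big(P(\cdot\mid K),P(\cdot\mid K')\big).\tag{2.6}$$
This proves uniqueness.

Suppose $K$ is smooth and positively curved, and let $s$ be smooth with $\int Hs\,d\sigma=0$. Apply (2.6) to $K(\tau s+O(\tau^2))$, with the added constant chosen to preserve perimeter, and let $\tau\to0$. Since $W_2\ge W_1$, we get $Q(s)\ge c(\int\varphi fs\,d\sigma)^2$ for every 1-Lipschitz $\varphi$. This extends to $s\in W^{1,2}$ by density, and implies (R₂).

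To obtain smoothness, join $c_0|x|^2/2$ to $\Psi$ by a segment and normalize the densities. The parameters at which (R₁) and (R₂) hold form a nonempty open set. This set is also closed. Indeed, along a convergent sequence the minimizing curves have curvature $f/g$, where $g=(2\pi)^{-1}\int f\,d\sigma$ stays away from 0 and $\infty$. A subsequence thus converges smoothly to a positively curved minimizer. The conditions therefore hold along the whole segment.

## 3. Proofs.

An event depending on $n$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. We use the same term with $L$ in place of $n$. Probability spaces are complete, so the suprema below are measurable.

We first study the flat problem. Let $J=\lceil\log_2L\rceil$. For $0\le k\le J$, divide $[0,L]^m$ into $N_k$ cubes of side $2^{k-J}L$, called cubes of level $k$. Let $\mathcal V(T)$ consist of the Borel functions on $\mathbb R^m$ that vanish outside $[0,L]^m$ and satisfy
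$$\sum_{q\text{ of level }0}\operatorname{osc}(\phi;3q)\le TL^m .$$
Here $3q$ is the concentric cube with three times the side.

**LEMMA 3.1.** *Let $\Pi$ have unit intensity. W.o.p. the following hold for all $1\le T\le L^2$ and $\phi,\psi\in\mathcal V(T)$.*

(a) *If $m\ge2$, then $|\Pi[\phi]|\le CTL^m$.*

(b) *If $m=1$, $2\le\ell\le L^{1/2}$ and $\|\phi-\psi\|_1\le T\ell L$, then $|\Pi[\phi]-\Pi[\psi]|\le CTL\log\ell$.*

PROOF. It suffices to consider dyadic $T$. On each cube of level 0, round the supremum of $\phi$ up and its infimum down to multiples of $T$. This gives step functions $\phi_0^-\le\phi\le\phi_0^+$. Their $L^1$ distance and their total variations on $\mathbb R^m$ are at most $CTL^m$. By monotonicity of counts,
$$\Pi[\phi_0^-]-CTL^m\le\Pi[\phi]\le\Pi[\phi_0^+]+CTL^m .$$
For $1\le k\le J$, obtain $\phi_k$ by averaging $\phi_0^+$ on the cubes of level $k$ and rounding to multiples of $T2^k$. Put $\phi_{J+1}=0$. Poincaré's inequality for functions of bounded variation, on single cubes and on adjacent pairs, gives
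$$\|\phi-\phi_k\|_1\le CT2^kL^m,\qquad \operatorname{TV}(\phi_k)\le CTL^m .$$
Thus the absolute jumps of the integer-valued function $\phi_k/(T2^k)$, over all faces including the outer ones, sum to at most $CN_k$. Consequently $\phi_k$ ranges over at most $e^{CN_k}$ functions. The same holds for $\phi_0^\pm$ with $k=0$.

Consider all pairs $\xi,\xi'$ of these functions, of level $k$ or $k+1$, with $\|\xi-\xi'\|_1\le CT2^kL^m$. By Bernstein's inequality, outside an event of probability $2e^{-\sqrt L}$ they all satisfy
$$|\Pi[\xi]-\Pi[\xi']|\le C\big\{T2^kL^m(N_k+\sqrt L)\big\}^{1/2}+C(N_k+\sqrt L).\tag{3.1}$$
There are $O(\log^2L)$ pairs $(T,k)$, so w.o.p. (3.1) holds for all of them.

Now $N_k\asymp2^{-km}L^m$. For $m\ge2$ the bounds (3.1) sum to at most $CT^{1/2}L^m$, which proves (a). For $m=1$ and $2^k\le2\ell$, each is at most $CT^{1/2}L$. Follow the chains of $\phi$ and $\psi$ to the first level with $2^k\ge\ell$, and join them by (3.1). This proves (b). □

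We need two known results.

**FACT 3.1** [Wu (2000)]. Let $F$ be a function of a Poisson process whose mean measure has total mass $V<\infty$. If adding a point changes $F$ by at most 1, then $\mathbb P(F-EF>x)\le\exp\{-\frac x2\log(1+x/V)\}$ for $x>0$.

**FACT 3.2** [Otto, Palmieri and Wagner (2025), Theorem 2, Corollary 1 and Proposition 3]. Let $N$ be a power of 2, and let $W_i$ be independent two-sided Brownian motions. For $h:\{0,\dots,N\}\to\mathbb R$ with $h(0)=h(N)=0$, put
$$W(h)=\sum_{i=1}^{N-1}W_i(h(i)),\qquad D(h)=\frac12\sum_{i=1}^N(h(i)-h(i-1))^2,$$
and let $h_*$ maximize $W-D$. Then $(W-D)(h_*)/(N\log N)$ converges in probability to a constant $a_*\in(0,\infty)$. Moreover,
$$E\sup_{D(h)\le N}W(h)\le CN\log^{3/4}N,\qquad \max_iE\exp\left(\frac{|h_*(i)-h_*(i-1)|}{C\log^{4/3}N}\right)\le e .$$

**PROPOSITION 3.1.** *Let $M$ be positive definite.*

(i) *Uniformly over Poisson processes of intensity at most 1, w.o.p.*
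$$|\Pi[\phi]|\le C\big\{v(L)+(v(L)\mathcal E(\phi))^{1/2}\big\}\quad\text{for all }\phi\in\mathcal S_L(M).\tag{3.2}$$
*The constant depends only on $m$ and an upper bound for $M$.*

(ii) *There is $\gamma(M)\in(0,\infty)$ such that, for every $\eta>0$, w.o.p. $|G_L(M)/v(L)-\gamma(M)|\le\eta$. The function $\gamma$ is continuous and invariant under rotations. For $m=1$ it is the constant $a_*/3$.*

PROOF. It suffices to prove (i) for unit intensity. To see this, add an independent process $\Pi'$ that makes the intensity 1. Given $\Pi$ and a function $\phi$ violating (3.2), Chebyshev's inequality shows that with conditional probability at least $3/4$,
$$|\Pi'[\phi]|\le2\|\phi\|_1^{1/2}\le L+(2L^m\mathcal E(\phi))^{1/2}.$$
Then $\Pi+\Pi'$ violates (3.2) with $C-2$ in place of $C$.

Let $\phi\in\mathcal S_L(M)$. Integrating the Hessian bound along lines, from both ends, gives $|\nabla\phi|\le CL$. On a cube $q$ of level 0, the interior gradient estimate for concave functions, applied after subtracting a quadratic, gives
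$$\operatorname{osc}(\phi;3q)\le C+C\int_{5q}|\nabla\phi| .$$
Hence $\phi\in\mathcal V(CT_\phi)$, where $T_\phi=1+(\mathcal E(\phi)/L^m)^{1/2}\le CL$. Note also that (3.2) implies
$$\mathcal E(\phi)\le Cv(L)\quad\text{whenever }\Pi[\phi]\ge\mathcal E(\phi).\tag{3.3}$$

We record a scaling rule. Take intensity $q$, a cube of side $\rho$, the constraint $D^2\phi\le M$ and the functional $\Pi[\phi]-\kappa\mathcal E(\phi)$. Use $\ell=(\kappa/q^2)^{1/(d+1)}$ as horizontal unit and $q\ell^2/\kappa$ as vertical unit. The supremum of the functional then has the law of
$$G_{\rho/\ell}(\kappa M/q).\tag{3.4}$$

CASE 1. $m\ge2$. Part (i) follows from Lemma 3.1(a), so $G_L\le CL^m$ w.o.p. Always, $G_L$ is at most the volume of $[0,L]^m\times[-CL^2,CL^2]$ plus the number of points in it. Hence $EG_L\le CL^m$ for large $L$.

Functions supported in disjoint cubes can be added. So $G_L$ dominates a sum of $\lfloor L/L_0\rfloor^m$ independent copies of the nonnegative variable $G_{L_0}$. It follows that
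$$\gamma(M):=\lim_{L\to\infty}L^{-m}EG_L(M)=\sup_LL^{-m}EG_L(M)<\infty,$$
and that $G_L\ge(\gamma-\eta)L^m$ w.o.p.

For the upper tail, (3.3) allows us to restrict the supremum to $\mathcal E(\phi)\le CL^m$. Then $\|\phi\|_1\le CL^{m+1}$, and the Lipschitz bound gives $\|\phi\|_\infty\le CL^{2-1/d}$. The restricted supremum has mean at most $\gamma L^m$. Fact 3.1, with $V=CL^{m+2-1/d}$ and $x=\eta L^m$, shows that it is at most $(\gamma+\eta)L^m$ w.o.p.

If $[0,1]^m\times[-1,0]$ contains no point, a small negative multiple of a bump function shows that $G_1>0$. Hence $\gamma>0$. Packing a large cube with rotated cubes proves rotation invariance. By (3.4), $\kappa^{-p}\gamma(\kappa M)$ is a limit of expected suprema of affine functions of $\kappa$. It is therefore convex, and so continuous, on $(0,\infty)$. Since $\gamma$ is monotone in $M$, it is continuous in $M$.

CASE 2. $m=1$. We first strengthen Fact 3.2. On $\{D(h)\le4^jN\log N\}$, $j\ge0$, Brownian scaling bounds the expected supremum of $|W(h)|$ by $C2^{j/2}N\log N$. The variances there are at most $C2^jN^2\log^{1/2}N$. By Gaussian concentration, the supremum exceeds $C2^jN\log N$ with probability at most $2\exp(-c2^j\log^{3/2}N)$. Thus w.o.p.
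$$|W(h)|\le C\big\{N\log N+(D(h)N\log N)^{1/2}\big\}\quad\text{for all }h.\tag{3.5}$$
In particular $D(h_*)\le CN\log N$. Apply Gaussian concentration to the maximum of $W-D$ over this set, and use the other two assertions of Fact 3.2. We find that w.o.p.
$$\left|\frac{(W-D)(h_*)}{N\log N}-a_*\right|\le\eta,\qquad\max_i|h_*(i)-h_*(i-1)|\le\log^3N.\tag{3.6}$$

Choose $N$ so that $\ell=L/N\asymp\log^4L$. Let $\hat h$ be the step function equal to $\ell h(i)$ on the interval of length $\ell$ centered at $i\ell$. Then $\Pi[\hat h]=\sum_i\pi_i(\ell^2h(i))$, where the $\pi_i$ are independent two-sided compensated Poisson processes of rate 1. The approximation of Komlós, Major and Tusnády (1976) couples them with Brownian motions, with error at most $C\log^2L$ on $[-L^3,L^3]$ w.o.p. After Brownian scaling,
$$|\Pi[\hat h]-\ell W(h)|\le L\quad\text{whenever }\ell^2\|h\|_\infty\le L^3.\tag{3.7}$$

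Given $\phi\in\mathcal S_L(M)$, put $h(i)=\phi(i\ell)/\ell$. Then $\ell D(h)\le\mathcal E(\phi)$, $\hat h\in\mathcal V(CT_\phi)$ and $\|\phi-\hat h\|_1\le CT_\phi\ell L$. Lemma 3.1(b) and (3.7) give
$$|\Pi[\phi]-\ell W(h)|\le CT_\phi L\log\log L .$$
With (3.5) this proves (i). By (3.3) only $T_\phi\le C\log^{1/2}L$ matters for $G_L$, so (3.6) gives $G_L\le(a_*+2\eta)L\log L$.

Conversely, interpolate the values $\ell h_*(i)$ linearly. Convolve the result with a smooth probability kernel, rescaled to have support in $(-\ell,\ell)$, and call it $\phi$. Then $\mathcal E(\phi)\le\ell D(h_*)$, and $|\phi''|\le C\ell^{-1}\log^3N\to0$ by (3.6). Lemma 3.1(b) applies to $\phi$ and $\hat h_*$ on $[-\ell,L+\ell]$, with $T=C\log^{1/2}L$. Hence
$$\Pi[\phi]-\mathcal E(\phi)\ge(a_*-2\eta)L\log L .$$
The enlarged interval has length $L(1+o(1))$, so (ii) follows. □

We now return to convex bodies. Put
$$v_n=n^{1/2}r_n,\qquad\delta_n=(v_n/n)^{1/2}.$$
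Thus $v_n=n^p$ for $d\ge3$ and $v_n=n^{1/3}\log n$ for $d=2$. Let $\mathcal N$ be a Poisson process with mean measure $nP$. Let $\mathcal N^*(t)$ be the maximum of $\mathcal N(K)$ over smooth convex bodies with $\lambda(K)\le U(t)$.

**PROPOSITION 3.2.** *Assume* (R₁) *and* (R₂) *on a compact interval, and let $\eta>0$. Then*
$$|\mathcal N^*(t)-\mathcal N(K_t)-v_n\Delta(t)|\le\eta v_n\tag{3.8}$$
*w.o.p., with failure probability bounded uniformly over $t$ in that interval.*

By compactness it is enough to prove this along any sequence $t=t_n\to t_0$. Identify $\Sigma_{t_n}$ with $\Sigma=\Sigma_{t_0}$ through its normal graph. We always apply Proposition 2.1 at $t_n$. By Proposition 2.2, the metric, its connection, $S$, $g$ and the coefficients of $Q$ converge uniformly to those at $t_0$. The differences are absorbed in the $o(1)$ terms below, and we omit the index.

Let $\Xi$ be the part of $\mathcal N$ in a thin fixed tube around $\Sigma_t$, written in the coordinates $(y,z)$. Its intensity is $nf(y+z\nu)\det(I+zS)$, and
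$$\mathcal N(K(s))-\mathcal N(K_t)=\Xi[s]-n\{t-P(K(s))\}.\tag{3.9}$$
Fix $\Lambda$ with $2S\le\Lambda I$. If $\nabla^2s\le\Lambda I$, following a geodesic in the direction $-\nabla s$ gives $|\nabla s|^2\le2\Lambda\operatorname{osc}s$. Such functions are thus uniformly Lipschitz, and among them
$$\|s\|_2\to0\quad\text{implies}\quad\|s\|_{1,\infty}\to0.\tag{3.10}$$
The same is true for functions on $\mathbb R^m$ supported in a fixed cube.

A *cell* is a small piece of $\Sigma$ around a point $y$ that projects onto a closed cube centered at $y$ in the tangent plane. We use the projection as a chart. By Vitali's theorem, finitely many disjoint cells of arbitrarily small side fill any open subset of $\Sigma$ up to arbitrarily small area.

**LEMMA 3.2.** *Let $E\subset\Sigma$ be closed with $\sigma(E)<\theta$, and let $\Upsilon$ be a Poisson process on $E\times\mathbb R$ of intensity at most $qn$. There is $C_E$ such that w.o.p.*
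$$|\Upsilon[s]|\le C(\theta q^p)^{1/2}v_n\left(1+\frac{\|\nabla s\|_2+C_E\|s\|_2}{\delta_n}\right)$$
*for all smooth $s$ with $\nabla^2s\le\Lambda I$ and $\|s\|_{1,\infty}\le1/C_E$. Here $\theta,q>0$ are fixed, $C_E$ may depend on $\theta$ but not on $q$, and $C$ is uniform in $E$ and in bounded $\theta,q$.*

PROOF. Cover $E$ by cells of a small side $\rho$ whose doubles have bounded overlap and total area at most $C\theta$. Partition $E$ into Borel pieces, one in each cell. Let $\chi_j$ be a smooth cutoff equal to 1 on the $j$th cell and supported inside its double. For $C_E$ large, $D^2(\chi_js)\le(2\Lambda+1)I$ in the chart.

Take $e=(2qn)^{-1/(d+1)}$ as horizontal unit and $e^2$ as vertical unit. This preserves the Hessian and makes the intensity at most 1. Apply (3.2) to the process over the $j$th piece. Here $v(L)\le C\rho^mq^pv_n$, and the rescaled energy is at most $Cqn\|\nabla(\chi_js)\|_2^2$. Sum over $j$ by the Cauchy–Schwarz inequality, using $(nv_n)^{1/2}=v_n/\delta_n$. □

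For smooth $w$, let $\Xi^w$ be the image of $\Xi$ under $(y,z)\mapsto(y,z-\delta_nw(y))$. From now on $\eta$ is small. We write $\omega(\eta)$ for quantities that tend to 0 with $\eta$ and do not depend on $n$, $w$ or the cells.

**LEMMA 3.3.** *Fix a sufficiently large $T$ and a smooth $w$. Let $D$ be a finite union of disjoint cells whose sides are small enough in terms of $\eta$. Let $Y^\pm$ be the supremum of*
$$\Xi^w[s]-\tfrac12ng\|\nabla s\|_2^2$$
*over $s\in C_c^\infty(\operatorname{int}D)$ with $\nabla^2s\le(1\pm\eta)S$ and $\|\nabla s\|_2\le T\delta_n$. Then w.o.p.*
$$\Big|Y^\pm-v_n\int_D(fH)^p\gamma(S/H)\,d\sigma\Big|\le\omega(\eta)v_n .$$

PROOF. By Poincaré's inequality and (3.10), all competitors satisfy $\|s\|_2\le CT\delta_n$ and $\|s\|_{1,\infty}=o(1)$. Let $f_j,S_j,H_j$ be the values at the center of the $j$th cell. For small $|z|$, the intensity of $\Xi^w$ in its chart lies between $(1-3\eta)nf_j$ and $(1+3\eta)nf_j$.

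By thinning, split this process into a homogeneous part of intensity $q_j=(1-3\eta)nf_j$ and a remainder of intensity at most $C\eta n$. Extend the homogeneous parts independently to all heights. By Lemma 3.2 with $E=\Sigma$, the remainders together contribute at most $CT\eta^{p/2}v_n$. Replacing the metric by the Euclidean one in each chart costs at most $CT^2\eta v_n$.

Covariant and Euclidean Hessians differ by $O(|\nabla s|)=o(1)$. So the Hessian constraint implies $D^2s\le(1+4\eta)S_j$ in each chart, and it is implied by $D^2s\le(1-4\eta)S_j$. By (3.4), the two flat problems so obtained have the laws of
$$G_{L_j}\left(\frac{1\pm4\eta}{1-3\eta}\,\frac{S_j}{H_j}\right),\qquad v(L_j)\sim(1-3\eta)^{2p}\rho_j^m(f_jH_j)^pv_n,$$
where $\rho_j$ is the side of the cell and we have used (1.1).

By (3.3), nearly optimal functions for these flat problems add up to a function with $\|\nabla s\|_2\le C\delta_n$, where $C$ does not depend on $\eta$. For $T$ large they therefore meet the energy restriction, and (3.10) applies to them. Proposition 3.1(ii) and the continuity of $\gamma$ now identify both bounds with a Riemann sum for the integral, up to $\omega(\eta)v_n$. □

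PROOF OF PROPOSITION 3.2. We prove (3.8) with $\omega(\eta)$ in place of $\eta$.

*Lower bound.* Choose a nonempty open set $O\subset\Sigma$ with $\sigma(\bar O)<\eta$, and a nonzero smooth $\zeta_0\ge0$ supported in $O$. Next choose disjoint cells outside $\bar O$, of side at most $\rho$, that leave uncovered an area less than $2\eta$. Let $s_1$ attain $Y^-$ within 1, for $w=0$.

Poincaré's inequality gives $\|s_1\|_2\le C\rho\delta_n$. By (2.1) and the intermediate value theorem, there is $c_1$ with $|c_1|\le C(\zeta_0)\rho\delta_n$ such that $s=s_1+c_1\zeta_0$ satisfies $\lambda(K(s))=U(t)$. For large $n$ this body is convex, by (2.4) and (3.10).

If $\rho$ is small enough in terms of $O$, $\zeta_0$ and $\eta$, then
$$Q(s)\le g\|\nabla s_1\|_2^2+\eta\delta_n^2,\qquad|\Xi[c_1\zeta_0]|\le C\eta^{1/2}v_n .$$
The second bound is Lemma 3.2 with $E=\bar O$. The supports are disjoint, so $\Xi[s]=\Xi[s_1]+\Xi[c_1\zeta_0]$. Now (3.9), (2.2) and Lemma 3.3 give
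$$\mathcal N(K(s))-\mathcal N(K_t)\ge(\Delta(t)-\omega(\eta))v_n .$$

*Localization.* Let $K$ attain $\mathcal N^*(t)$. After enlarging it, we may assume that $\lambda(K)=U(t)$. Convex sets form a Glivenko–Cantelli class for absolutely continuous laws [Ranga Rao (1962)]. By Fact 3.1, $\sup_{K'\in\mathbb A}|\mathcal N(K')/n-P(K')|$ is therefore below any fixed positive number w.o.p.

Since $\mathcal N(K)\ge\mathcal N(K_t)$, Blaschke's theorem and (R₁) show that w.o.p. $K=K(s)$, with $\|s\|_{1,\infty}$ below any fixed positive number. By (3.9), (2.3), (2.4) and Lemma 3.2 with $E=\Sigma$,
$$0\le Cv_n\big(1+\|s\|_{1,2}/\delta_n\big)-cv_n\big(\|s\|_{1,2}/\delta_n\big)^2 .$$
So for a constant $T_0$ independent of $\eta$, w.o.p.
$$\|s\|_{1,2}\le T_0\delta_n,\qquad\|s\|_{1,\infty}=o(1),\qquad\nabla^2s\le S+o(1)I.\tag{3.11}$$

*Upper bound.* Choose disjoint cells as in Lemma 3.3 and a smooth $\zeta:\Sigma\to[0,1]$ supported in their interiors, such that $E=\overline{\{\zeta<1\}}$ has area less than $\eta$. Then choose $\tau>0$ small in terms of $\eta$, $\zeta$ and $C_E$.

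Before cutting $s$ off with $\zeta$, we remove its slowly varying part. The form $Q$ makes $X=\{u\in W^{1,2}:\int Hu\,d\sigma=0\}$ a Hilbert space, compactly embedded in $L^2$. Hence there is a finite-dimensional subspace of smooth functions whose orthogonal projection $\pi$ satisfies
$$\|u-\pi u\|_2\le\tau/2\quad\text{for }u\in X,\ \|u\|_{1,2}\le2T_0 .$$
Also $Q(u-\pi u)\le Q(u)$. By (2.1), $s/\delta_n$ differs from an element of $X$ by a constant of order $\delta_n$. Take a sufficiently fine finite net $\mathcal W$ in the projected ball. It is deterministic, and for some $w\in\mathcal W$ the function $s'=s-\delta_nw$ satisfies
$$\|s'\|_2\le\tau\delta_n,\qquad Q(s')\le Q(s)+\tau\delta_n^2 .$$
Since $\|\nabla(\zeta s')\|_2\le\|\nabla s'\|_2+\|\nabla\zeta\|_\infty\|s'\|_2$, the choice of $\tau$ and (3.11) give, for large $n$,
$$g\|\nabla(\zeta s')\|_2^2\le Q(s)+\eta\delta_n^2,\qquad\nabla^2(\zeta s')\le(1+\eta)S.\tag{3.12}$$
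Moreover, $\|\nabla s'\|_2$ and $\|\nabla(\zeta s')\|_2$ are at most $T\delta_n$, with $T$ independent of $\eta$. Now write
$$\Xi[s]=\Xi[\delta_nw]+\big(\Xi^w[s']-\Xi^w[\zeta s']\big)+\Xi^w[\zeta s'].$$
The following estimates hold w.o.p. for all $w\in\mathcal W$ at once.

For fixed $w$, the first term has variance $O(n\delta_n)$. The ratio $v_n^2/(n\delta_n)$ equals $\log^{3/2}n$ for $d=2$ and a positive power of $n$ for $d\ge3$. By Bernstein's inequality this term is at most $\eta v_n$.

The second term involves only the process over $E$. By Lemma 3.2 it is at most $C\eta^{1/2}v_n$.

By (3.12) the third term is at most $Y^++\frac n2Q(s)+\eta v_n$. Combining these bounds with (3.9), (2.2) and Lemma 3.3 gives
$$\mathcal N(K)-\mathcal N(K_t)\le(\Delta(t)+\omega(\eta))v_n .\qquad\square$$

PROOF OF THEOREM 1.1. By Proposition 2.2 the conditions hold on a compact interval containing $[a,b]$ in its interior, and $\Delta$ is continuous there. Approximation from outside shows that $U_n$ is unchanged if only smooth bodies are allowed. Let $\bar P_n(t)$ be the maximum of $P_n(K)$ over smooth bodies with $\lambda(K)\le U(t)$, and put $Z_n(t)=P_n(K_t)-t$.

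Conditioning on $\mathcal N(\mathbb R^d)=n$ multiplies failure probabilities by at most $Cn^{1/2}$. So (3.8) holds w.o.p. for the sample, simultaneously on a grid of mesh $1/n$. Between adjacent grid points $\Sigma_t$ sweeps out probability $O(1/n)$, and w.o.p. each such region contains at most $\log^2n$ observations. Since $\bar P_n$ is monotone, for every $\eta>0$ we have w.o.p.
$$|\bar P_n(t)-t-Z_n(t)-\delta_n^2\Delta(t)|\le\eta\delta_n^2\quad\text{for all }t\text{ in the interval}.\tag{3.13}$$
Bernstein's inequality on the same grid gives, w.o.p. and for all $t,t'$,
$$|Z_n(t)|\le\frac{\log n}{n^{1/2}},\qquad|Z_n(t)-Z_n(t')|\le C\Big(\frac{|t-t'|}{n}\Big)^{1/2}\log n+\frac{C\log^2n}{n}.\tag{3.14}$$

For $t\in[a,b]$ put
$$t^\pm=t-Z_n(t)-\delta_n^2\Delta(t)\pm2\eta\delta_n^2 .$$
In every dimension, (3.14) shows that $Z_n(t^\pm)-Z_n(t)$ and $(t^\pm-t)^2$ are $o(\delta_n^2)$, uniformly in $t$. By (3.13), $\bar P_n(t^-)<t<\bar P_n(t^+)$ for large $n$. Therefore
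$$U(t^-)\le U_n(t)\le U(t^+).$$
Taylor's formula and $U'=1/g$ now give, w.o.p.,
$$\sup_{a\le t\le b}\big|g(t)(U_n(t)-U(t))+Z_n(t)+\delta_n^2\Delta(t)\big|\le3\eta\delta_n^2 .$$
Since $n^{1/2}\delta_n^2=r_n$, this is the probability bound in the theorem. The Borel–Cantelli lemma gives (1.2). □

PROOF OF COROLLARIES 1.1 AND 1.2. The family $\{K_t:a\le t\le b\}$ is covered by $O(1/\varepsilon)$ brackets of probability $\varepsilon$. So $\alpha_n(K_\cdot)\Rightarrow B$, and (1.2) gives the weak limits in (i) and (ii). Part (iii) follows from (1.2) and (3.14).

For $d=2$, Theorem 1.1 and the Berry–Esseen theorem place $\mathbb P(\beta_n(t)\le x)$, uniformly in $x$, between the two numbers
$$\Phi\left(\frac{x+r_n(\Delta(t)\pm\eta)}{\sqrt{t(1-t)}}\right)+O(n^{-1/2}),$$
where $\Phi$ is the standard normal distribution function. This gives the rate in (i).

Finally let $d=3$. The average of the empirical measures of the two halves is $P_n$. Applying the theorem to each half gives
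$$g\,n^{1/2}(\bar U_n-U)=-\alpha_n(K_\cdot)-\sqrt2\,\Delta+o_{\mathbb P}(1)$$
uniformly on $[a,b]$. Subtract this from $\sqrt2\,\beta_n$ and divide by $\sqrt2-1$. □
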